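# Maximizing Profits in WDM Networks of Fixed Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an optical network with $k$ wavelengths, a capacity on every edge, and requests with integer profits. We want to route a most profitable subset of the requests so that no capacity is exceeded and paths with a common edge receive different wavelengths. The problem is polynomial on chains (Li et al., 2005) and *NP*-hard on rings. We ask where the boundary lies, and classify the problem on the subdivisions of every fixed connected graph $H$.

If $H$ is a spider with at most four leaves, the problem is polynomial. If $H$ is any other tree, it is polynomial-time equivalent to weighted exact matching, and it has a randomized pseudo-polynomial exact algorithm and a randomized fully polynomial approximation scheme. If $H$ contains a cycle, it is strongly *NP*-hard even with unlimited wavelengths. The bidirected problem is polynomial for spiders and strongly *NP*-hard for every other $H$.

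**Keywords:** routing, path coloring, exact matching, approximation scheme

## 1. Introduction

A fiber in a wavelength division multiplexing (WDM) network carries several connections on different wavelengths, and a connection keeps its wavelength along its whole route. An operator may face two limits at once: the number $k$ of wavelengths, and the number of connections that each link can support. When demand exceeds these limits, the operator has to choose which requests to serve.

Li et al. (2005) formulated this choice with profits and with both limits. They solved it on chains by extending the flow method of Carlisle and Lloyd (1995), and gave a 2-approximation algorithm for rings. The hardness of the ring comes from its unit-profit, uniform-capacity case (Wan and Liu, 1998), where the wavelengths are the only constraint. For rings without separate capacities, better ratios are now known (Bian and Gu, 2009; Caragiannis, 2009). Rings with capacities but no wavelength constraint were studied by Adamy et al. (2002) for fixed routes, and by Anand and Erlebach (2003), who also allowed a choice of routes for unit profits.

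General trees are hard for two separate reasons. Coloring paths in a star is edge coloring (Golumbic and Jamison, 1985), and capacities alone make the problem *APX*-hard (Garg et al., 1997). For the latter problem constant ratios are known (Chekuri et al., 2007; see Harb, 2026, for recent progress). The exact algorithms that we know of for selecting paths in trees either bound both $k$ and the degree, or apply where the wavelength constraint reduces to a load constraint (Erlebach and Jansen, 1998; Bian and Gu, 2010). The number of leaves has been used as a parameter for the related multicut problem (Galby et al., 2022).

Chains are the subdivisions of an edge, and rings are the subdivisions of a triangle. Each is a fixed layout of fiber with any number of stations along it. In this paper, we ask for which layouts the problem of Li et al. can be solved exactly.

A network $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes. A *branch node* has degree at least three, and a *spider* is a tree with at most one branch node. The *double fork* is the six-node tree with two branch nodes. A *request* is a pair of distinct nodes, and requests may be repeated.

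A *routing* $\mathcal Q$ assigns one path to each of some requests. Its *load* $L(\mathcal Q,e)$ is the number of its paths containing $e$. It is *$k$-feasible* if $L(\mathcal Q,e)\le c_e$ for all $e$, and its paths can be given $k$ colors so that paths with a common edge differ. We write $k=\infty$ when there are at least as many colors as requests. For a fixed connected graph $H$, the problem is the following.

**Maximizing Profits in Shape $H$ (MP($H$))**

INSTANCE: a subdivision $G$ of $H$, a number $k$ of colors, positive integer capacities $c_e$, and $m$ requests $\{s_i,t_i\}$ with positive integer profits $p_i$;

QUESTION: Find a $k$-feasible routing of largest total profit.

The **throughput** problem MT($H$) is the case where all $c_e=k$ and all $p_i=1$. In the **bidirected** problem MPB($H$), each edge consists of two opposite arcs with their own capacities, requests are directed, and paths conflict only on a common arc.

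We prove the following classification. Equivalences are under polynomial-time Turing reductions, and exact matching is defined in Section 2.

| Shape $H$ | MP($H$) | MPB($H$) |
|---|---|---|
| spider, at most four leaves | polynomial | polynomial |
| spider, at least five leaves | equivalent to weighted exact matching | polynomial |
| any other tree | equivalent to weighted exact matching | strongly *NP*-hard |
| contains a cycle | strongly *NP*-hard, even for $k=\infty$ | strongly *NP*-hard |

On a tree with $\ell$ leaves, our randomized exact algorithm takes time $(\ell k)^{O(\ell^2)}(nmp_{\max})^{O(1)}$, where we may assume $k\le m$. Thus throughput can be maximized in randomized polynomial time on every fixed tree shape, with $k$ part of the input. For one shape with eleven leaves, throughput is already equivalent to exact matching. The last row shows that the ring problem of Li et al. stays hard when its coloring constraint is removed.

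Some ingredients are known. The bidirected spider entries follow from Gargano et al. (1997) and total unimodularity, and the bidirected cycle entry follows from Garey et al. (1980). We include them for completeness. Erlebach and Jansen (2001) proved that coloring is hard in bidirected binary trees; our reduction for profits needs only four leaves. Hochbaum and Levin (2006) connected exact matching with weighted covering by circular arcs. Reducing several counting constraints on a matching to one is a standard device; see Lassota and Ligthart (2025) for a general treatment.

Section 2 gives the algorithms for trees. Section 3 proves the converse reductions from exact matching. Section 4 treats cycles and trees with many leaves, and Section 5 treats bidirected networks. Section 6 concludes.

## 2. An exact algorithm for trees with few leaves

In this section, $G$ is a tree with $\ell$ leaves, and we identify request $i$ with its unique path $P_i$. We use the following problem of Papadimitriou and Yannakakis (1982).

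**Definition 1 (Exact matching).** Given a graph, a set $R$ of *red* edges and an integer $r$, the problem EM is to find a perfect matching with exactly $r$ red edges, or report that none exists. In the weighted problem WEM, the edges have nonnegative integer weights, written in binary, and such a matching of minimum weight is required.

**Theorem 1.** *A minimum-weight perfect matching can be found in polynomial time* (Edmonds, 1965). *There is a randomized polynomial-time algorithm for* EM *that outputs only valid solutions, and finds one with probability at least $1/2$ if one exists* (Mulmuley et al., 1987).

Nothing below depends on the deterministic complexity of EM or WEM.

### 2.1. Constructing a matching instance

We may assume $k\le m$ and $c_e\le k$ for all $e$. A *segment* is a maximal path whose inner nodes have degree two. A *turn* is a pair of edges meeting at a branch node. The numbers $\deg(v)-2$ sum to $\ell-2$ over the branch nodes. Hence there are at most $2\ell-3$ segments and $q=O(\ell^2)$ turns.

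A *table* $x$ gives each turn $\{e,f\}$ a number $x_{ef}\in\{0,\ldots,k\}$. A set of paths *has table $x$* if, for each turn, exactly $x_{ef}$ of its paths contain both $e$ and $f$. For a branch node $v$, let $K_v(x)$ be the multigraph whose vertices are the edges at $v$, with $x_{ef}$ edges between $e$ and $f$. Let $d(v,e)$ be the degree of $e$ in $K_v(x)$. For a leaf $v$, put $d(v,e)=0$.

Call $x$ *admissible* if every $d(v,e)\le c_e$ and every $K_v(x)$ is $k$-edge-colorable. The next lemma is known (Golumbic and Jamison, 1985; Erlebach and Jansen, 2001).

**Lemma 2.** *A set of paths that respects the capacities is $k$-feasible if and only if its table is admissible.*

**Proof:** Necessity is clear. For sufficiency, first color the paths containing a single node $v$ so that those sharing an edge at $v$ differ. The paths passing through $v$ are colored by the edge coloring of $K_v(x)$, or with distinct colors if $v$ has degree two. A path ending at $v$ meets at most $k-1$ others on its one edge at $v$, so it can be colored afterwards.

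Now visit the nodes in breadth-first order. When $v$ is reached, the paths containing $v$ that already have final colors are those using its parent edge. Their colors are distinct, both in the final coloring and in the local coloring at $v$. Rename the local colors to agree, and adopt them. Any two paths with a common edge receive different colors at an end of that edge. □

For every edge $e$, add $c_e$ *dummy* paths that consist of $e$ alone and have profit zero. A set of real paths respects the capacities exactly when dummies can complete it to load $c_e$ on every edge.

For an admissible table $x$, we construct a graph $\Gamma(x)$ in three steps.

*Step 1:* For each real or dummy path, create two vertices, one for each end. Join them by a *rejection edge* whose weight is the profit of the path. Let $U(v,e)$ be the set of vertices representing an end at node $v$ with end edge $e$.

*Step 2:* For each node $v$ of degree two, with edges $e$ and $f$, add $c_f$ new vertices to $U(v,e)$ and $c_e$ new vertices to $U(v,f)$. Join these two sets completely.

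*Step 3:* For each other node $v$ and each edge $e$ at $v$, create $c_e-d(v,e)$ new vertices and join them completely to $U(v,e)$.

The edges of Steps 2 and 3 have weight zero. A perfect matching *serves* the paths whose rejection edges it does not contain, so its weight is the profit lost.

Number the turns $1,\ldots,q$ and put $\beta=2\ell k$. Let $a_i$ be the sum of $\beta^{h-1}$ over the turns $h$ contained in $P_i$, and let $a(x)=\sum_h\beta^{h-1}x_h$.

**Lemma 3.** *A set $\mathcal Q$ of real paths respects the capacities and has table $x$ if and only if it is the set of real paths served by some perfect matching of $\Gamma(x)$ and $\sum_{P_i\in\mathcal Q}a_i=a(x)$. Moreover, for every perfect matching, the sum of $a_i$ over the served real paths is less than $\beta^q$.*

**Proof:** A set $\mathcal S$ of real and dummy paths is the served set of a perfect matching exactly when deleting the ends of all other paths leaves each complete bipartite piece with equal sides. This amounts to two conditions:

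1. $L(\mathcal S,e)-c_e=L(\mathcal S,f)-c_f$ whenever $e$ and $f$ meet at a node of degree two;
2. exactly $c_e-d(v,e)$ paths of $\mathcal S$ end at $v$ with edge $e$, whenever $v$ is a leaf or a branch node.

If $\mathcal Q$ respects the capacities and has table $x$, its completion by dummies satisfies both conditions, and $\sum_{\mathcal Q}a_i=a(x)$.

Conversely, let $\mathcal S$ satisfy both conditions. By condition 1, the *excess* $L(\mathcal S,e)-c_e$ is constant on each segment. Root $G$ at a leaf, and let $e$ be the lowest edge of a segment. By condition 2, at most $c_e$ of the paths on $e$ stop at its lower end. The others continue into child segments. So the excess of the segment is at most the sum, over its children, of $k$ plus the excess of the child.

By induction, the excess is at most $k$ times the number of segments below. Every load is therefore less than $\beta$. Hence the numbers of served paths containing the turns are the base-$\beta$ digits of $\sum_{\mathcal Q}a_i$, and this sum is less than $\beta^q$.

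If the sum equals $a(x)$, then $\mathcal Q$ has table $x$. Condition 2 now gives excess zero at the ends of every segment, and condition 1 gives excess zero everywhere. □

### 2.2. The complete algorithm

**Algorithm: Maximizing Profits in Trees (MPT)**

INPUT: an instance whose network is a tree;

OUTPUT: a $k$-feasible routing of largest profit.

*Step 1:* For each admissible table $x$, do the following.

- *Step 1.1:* Construct $\Gamma(x)$.
- *Step 1.2:* Replace the rejection edge of each real path $P_i$ by a path of $2a_i+1$ edges. Give the first edge weight $p_i$ and the others weight zero. Make the edges numbered $3,5,\ldots,2a_i+1$ red.
- *Step 1.3:* Solve WEM with $r=\sum_{i=1}^m a_i-a(x)$. If there is a solution, record the real paths that it serves.

*Step 2:* Take the most profitable recorded set, and color it as in Lemma 2.

**End of MPT**

**Theorem 4.** *Let $G$ be a tree with $\ell$ leaves, and let $k\le m$.*

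(i) *Algorithm* MPT *is correct. Apart from its calls to* WEM*, it takes time $(\ell k)^{O(\ell^2)}$ times a polynomial in the input size.*

(ii) *An optimal routing can be found in time $(\ell k)^{O(\ell^2)}(nmp_{\max})^{O(1)}$ with calls to* EM*. A randomized algorithm finds one within a bound of the same form with probability at least $1/2$.*

(iii) *For $0<\varepsilon<1$, a randomized algorithm finds a $k$-feasible routing of profit at least $(1-\varepsilon)OPT$ with probability at least $1/2$, in time $(\ell k)^{O(\ell^2)}(nm/\varepsilon)^{O(1)}$.*

**Proof:** (i) A perfect matching contains either all odd-numbered or all even-numbered edges of a path inserted in Step 1.2. The first case means that $P_i$ is rejected, and it contributes weight $p_i$ and $a_i$ red edges. The second contributes neither. Lemmas 2 and 3 now give correctness.

There are $(k+1)^q$ tables. The edge colorings can be computed by dynamic programming over these tables, removing one color class at a time in at most $2^q$ ways. Finally, $a_i<\beta^q=(\ell k)^{O(\ell^2)}$.

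(ii) Drop the weights and try every target profit $p\le mp_{\max}$. Use $a_i+\beta^qp_i$ in place of $a_i$, and $a(x)+\beta^qp$ in place of $a(x)$. By the last assertion of Lemma 3, a solution of this EM instance has table $x$ and profit $p$. When the calls are answered by Theorem 1, every returned routing is feasible, and only the call for one optimal pair $(x,p)$ has to succeed.

(iii) Apply (ii) to the profits $\lfloor mp_i/(\varepsilon p_{\max})\rfloor$; the algorithm allows profit zero. The loss is at most $\varepsilon p_{\max}$. Since a single request is feasible, $p_{\max}\le OPT$. □

With at most four legs, the red edges are unnecessary.

**Theorem 5.** *If $H$ is a spider with at most four leaves, then* MP($H$) *has a deterministic polynomial-time algorithm.*

**Proof:** Every segment ends in a leaf. So conditions 1 and 2 above force load $c_e$ on every edge, for every perfect matching of $\Gamma(x)$. For a chain, this finishes the proof by Theorem 1.

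Otherwise, let $v$ be the branch node. Condition 2 shows that exactly $d(v,e)$ served paths pass through $v$ using $e$. Thus the table $y$ of the served paths has the same degrees $d_1,\ldots,d_4$ as $x$, where a missing leg has degree zero.

A color class of $K_v(y)$ lies in one of the three perfect matchings of $K_4$. Its chromatic index is therefore

$$\max\{y_{12},y_{34}\}+\max\{y_{13},y_{24}\}+\max\{y_{14},y_{23}\}.$$

We have $y_{12}-y_{34}=(d_1+d_2-d_3-d_4)/2$, and similarly for the other pairs. Also $\sum y_{ef}=\frac12\sum d_j$. Since $2\max\{s,t\}=s+t+|s-t|$, the chromatic index depends only on the degrees.

Hence $y$ is admissible, and every perfect matching of $\Gamma(x)$ gives a $k$-feasible routing. By Lemma 3, an optimal routing arises for some $x$. It suffices to compute a minimum-weight perfect matching for each of the at most $(k+1)^6$ admissible tables. □

## 3. Reductions from exact matching

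We begin with three lemmas. The first two also hold for bidirected networks.

**Lemma 6.** *If $H$ contains a subdivision of $H_0$, then* MP($H_0$)*, even with capacity zero allowed, reduces in polynomial time to* MP($H$)*. The reduction preserves polynomially bounded profits and the condition $k=\infty$.*

**Proof:** Subdividing edges, with the capacities copied, and adding edges of capacity zero change nothing. So we may assume that the network is a subdivision of $H$ and that all capacities are at most $m$.

Replace each edge having capacity zero by a chain of $m+2$ edges of capacity one. On each of them, put a one-edge request, called a *blocker*, of profit $1+\sum p_i$. In the bidirected case do this in each direction having capacity zero, and keep the capacity of any other direction.

All blockers can be added to any original solution, so an optimal solution serves them all. A blocker not routed on its own edge traverses all the other edges of its chain, in the opposite direction. If all blockers of a chain did this, some load would be at least $m+1$. Hence one of them occupies its own edge, and closes the chain in that direction to the original requests. □

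A *tiling* is a $k$-feasible routing that uses only shortest paths and has load exactly $c_e$ on every edge.

**Lemma 7.** *Given nonnegative integer bonuses $w_i$ on the requests, finding a tiling of largest bonus, or deciding that there is no tiling, reduces to maximizing profit. Polynomially bounded bonuses give polynomially bounded profits.*

**Proof:** Put $\Lambda=1+\sum w_i$ and $p_i=\Lambda\,\mathrm{dist}(s_i,t_i)+w_i$. The distances of the served requests sum to at most $C=\sum c_e$, with equality exactly for tilings. A tiling therefore earns $\Lambda C$ plus its bonus, and every other feasible routing earns less than $\Lambda C$. □

Let $\Gamma'$ be a graph whose vertices are partitioned into independent *classes*, and let $F$ be a tree, called the *frame*. To *hang* a class at a node of $F$ is to attach there a chain, its *leg*, whose other nodes are the vertices of the class in some order. The capacity of a leg edge is the number of leg nodes beyond it. Each edge of $\Gamma'$ becomes a request. An empty class is represented by an edge of capacity zero.

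**Lemma 8.** *A set of these requests loads every leg edge exactly to capacity if and only if it is a perfect matching of $\Gamma'$.*

**Proof:** No request has both ends in one leg. So the load of a leg edge is the total number of request ends beyond it. Comparing consecutive edges, all loads equal the capacities exactly when every vertex is the end of one request. □

### 3.1. Arbitrary profits

To *triple* an edge $uv$ of a graph $\Gamma$ is to replace it by a path $u,u',v',v$. If all edges are tripled, the perfect matchings correspond one to one: a used edge becomes $uu'$ and $v'v$, and an unused edge becomes $u'v'$.

**Theorem 9.** *Let $H$ be a tree that is not a spider with at most four leaves. Then* MP($H$) *is polynomial-time equivalent to* WEM*. With profits written in unary, it is polynomial-time equivalent to* EM*.*

**Proof:** Theorem 4 gives one direction. For the other, $H$ contains a subdivision of the double fork or of $K_{1,5}$. By Lemma 6, it suffices to treat these two shapes.

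Take an instance $(\Gamma,R,r,w)$ of WEM with edge set $E_\Gamma$ and $0\le r\le|R|$. Triple all edges, and let $V_1$ be the class of original vertices. Give the request $u'v'$ bonus $w(uv)$, so that maximizing the bonus minimizes the weight of the matching. Below, $r'$ is the number of red edges in a perfect matching of $\Gamma$.

*The double fork.* The frame is a single edge $f$. Hang $V_1,V_2$ at one end and $V_3,V_4$ at the other. For a red edge, put $u'\in V_3$ and $v'\in V_4$. For any other edge, put $u'\in V_2$ and $v'\in V_3$.

A red edge contributes load 2 to $f$ if it is used, and 0 otherwise. Any other edge contributes 1 in both cases. Set $c_f=|E_\Gamma\setminus R|+2r$ and $k=\infty$. By Lemma 8, the tilings are the perfect matchings with $r'=r$. Lemma 7 completes the reduction.

*The spider with five legs.* Hang $V_1,\ldots,V_5$ at a single node. For a red edge, put $u'\in V_2$ and $v'\in V_3$. For any other edge, put $u'\in V_4$ and $v'\in V_5$. Add $N=3|E_\Gamma|$ isolated edges between new vertices of $V_2$ and $V_3$, and set $k=N+|R|+r$.

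A perfect matching has $N+|R|+r'$ paths within the first three legs. They pairwise share an edge, so they need distinct colors. There are at most $N$ other paths, and they avoid legs 2 and 3. Each of them can take the color of a different one of the $N$ added paths. Thus the tilings are the perfect matchings with $r'\le r$.

Give $uu'$ the bonus $1+w(E_\Gamma)$ for every red edge $uv$. A best tiling then maximizes $r'$ first and minimizes the weight second. If it has $r'=r$, it solves WEM. If it has $r'<r$, or there is no tiling, the instance has no solution.

When $w=0$, all profits in both reductions are polynomially bounded. □

### 3.2. Unit profits

The profits in Lemma 7 are essentially path lengths. To dispense with them, we choose edge lengths under which all requests are equally long.

**Theorem 10.** *There is a tree $H$ with eleven leaves such that* MT($H$) *is polynomial-time equivalent to* EM*.*

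**Proof:** By Theorem 4, we need only reduce EM to MT($H$). Let $\Gamma$ have vertices $1,\ldots,\nu$ and edges $1,\ldots,g$, at least one of them red.

The frame is a star with edges $f_1,f_2,f_3$. Hang classes $A,B,Z_1,Z_2,Z_3$ at its center, and classes $X_h,Y_h$ at the other end of $f_h$. This defines $H$.

Put $\delta_1=(0,1)$ and $\delta_2=\delta_3=(1,0)$. Each vertex $z$ of $\Gamma'$ will have a position $\pi(z)\in\mathbb Z^2$. Suppose $z,z'\in A\cup B$ and $\pi(z')=\pi(z)+2\delta_h$. An *$h$-step* from $z$ to $z'$ is a path $z,z_1,z_2,z_3,z'$ with new vertices $z_1\in X_h$, $z_2\in Y_h$, $z_3\in Z_h$ at the respective positions

$$-\pi(z)-\delta_h,\qquad \pi(z)+\delta_h,\qquad -\pi(z)-2\delta_h.$$

Its first and third requests use $f_h$, and the other two use no frame edge. The graph $\Gamma'$ consists of the following paths.

- For each vertex $v$ of $\Gamma$, a *column*. Take vertices $\alpha_{v,j}\in A$ at $(2v,2j)$ for $-g\le j\le g$, and join consecutive ones by 1-steps.
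- For each edge $j=uv$ of $\Gamma$, a *row*. Take vertices $b_{i,j}\in B$ at $(2i,-2j)$ for $-u\le i<v$. Join $\alpha_{u,j}$ to $b_{-u,j}$ by an edge. Join consecutive members of $b_{-u,j},\ldots,b_{v-1,j},\alpha_{v,-j}$ by 2-steps, except that the first is a 3-step if $j$ is red.

Within each class, the positions are distinct. Every edge $zz'$ of $\Gamma'$ satisfies

$$\pi(z)+\pi(z')=\begin{cases}-\delta_h&\text{if its request uses }f_h,\\ 0&\text{if it uses no frame edge.}\end{cases}\tag{1}$$

A row has an odd number of edges. So a perfect matching of $\Gamma'$ either covers both its ends from within the row, in which case we call the row *used*, or covers neither.

A column is a path with an odd number of vertices, and all its vertices in $A$ lie in the larger side of its bipartition. Hence exactly one of its vertices is covered by a row, and any vertex in $A$ leaves a remainder that has a perfect matching. The sets of used rows are therefore exactly the perfect matchings of $\Gamma$.

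A red row contributes load 2 to $f_3$ if it is unused, and 0 otherwise. Set $c_{f_3}=2(|R|-r)$, and determine $c_{f_1}$ and $c_{f_2}$ from

$$\sum_h c_{f_h}\delta_h=-\sum_z\pi(z).\tag{2}$$

Summing (1) shows that the frame loads of every perfect matching of $\Gamma'$ also satisfy (2). So a solution of EM exists if and only if some perfect matching loads all three frame edges exactly to capacity. If one of these capacities is negative, there is no solution.

Let $\varphi(s,t)=s+\sqrt2\,t$, and order each leg outwards by increasing $\varphi(\pi(z))$. For the analysis, give $f_h$ length $\varphi(\delta_h)$. Place $z$ at distance $T+\varphi(\pi(z))$ from the frame, with $T$ so large that all edge lengths are positive.

By (1), every request has length $2T$. By (2), the sum of capacity times length over all edges is $T|V(\Gamma')|$. Thus at most $|V(\Gamma')|/2$ requests fit within the capacities, with equality exactly when every edge is full. By Lemma 8, this number is attainable if and only if the EM instance has a solution.

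It remains to make the capacities uniform. Let $k$ be the maximum of the number of requests and the largest capacity. Add $k-c_e$ one-edge *padding* requests on each edge $e$, and raise all capacities to $k$.

Any old solution can be colored together with all the padding: give its paths distinct colors, and color the padding last. Conversely, start from a set with all loads at most $k$. Insert each missing padding request, deleting an original request through its edge if the load would exceed $k$. The size does not decrease, and the remaining original requests respect the old capacities. So the optimum increases by exactly $\sum_e(k-c_e)$.

This decides whether an EM instance has a solution. A solution is then found by deleting edges one at a time. □

## 4. Hardness for cycles and for many leaves

On a ring, a request between opposite nodes has two shortest routes. Switching between them changes the load difference at both end nodes by two, and this is enough to encode a triple.

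**Theorem 11.** *If $H$ contains a cycle, then* MP($H$) *is strongly NP-hard, even for $k=\infty$.*

**Proof:** By Lemma 6, we may work on a ring. We reduce from three-dimensional matching (Garey and Johnson, 1979). We are given disjoint sets $X,Y,Z$ of size $\nu$ and $g\ge\nu$ triples in $X\times Y\times Z$. The question is whether some $\nu$ triples cover all elements.

In clockwise order, the ring consists of nodes $u_1,\ldots,u_g$, the elements of $X\cup Y$, the elements of $Z$, nodes $v_1,\ldots,v_g$, and $3\nu$ further nodes. Thus $u_j$ and $v_j$ are opposite.

The edge entering $u_1$ has capacity $\nu$. Going clockwise, the capacity rises by 1 at each $u_j$, falls by 1 at each element of $X\cup Y$, rises by 2 at each element of $Z$, and falls by 1 at each $v_j$. It is unchanged at the further nodes. These changes sum to zero, and no capacity is negative.

For the $j$th triple $(x,y,z)$, create a *long* request $\{u_j,v_j\}$ with bonus 1. Also create four *short* requests with bonus 0: $\{u_j,x\}$, $\{u_j,y\}$ and two copies of $\{z,v_j\}$. Each short request has a unique shortest path, which runs clockwise from its first node. We claim that the triples contain a cover if and only if there is a tiling with bonus $g$.

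Take such a tiling and orient all its paths clockwise. At each node, the number of paths starting minus the number ending equals the change in capacity. All long requests are served, and there are two cases for each $j$.

- The long path runs from $u_j$ to $v_j$. It accounts for the whole change at both nodes, so no short request of triple $j$ is served.
- The long path runs from $v_j$ to $u_j$. Then two short paths must start at $u_j$ and two must end at $v_j$, so all four are served. Call such a triple *chosen*.

The changes at the element nodes show that every element lies in exactly one chosen triple.

Conversely, given a cover, route its triples as in the second case and all others as in the first. The load changes correctly at every node, and it equals $\nu$ on the edge entering $u_1$. So this is a tiling with bonus $g$. Lemma 7 completes the proof. □

A *comb* is a chain with one leg attached at each of its nodes. The next theorem shows that the dependence on $\ell$ in Theorem 4 is not an artifact of the method.

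**Theorem 12.** *On subdivisions of combs, with $k=\infty$ and polynomially bounded profits, the problem is NP-hard. It is also W[1]-hard when parameterized by the number of leaves.*

**Proof:** Bin packing with sizes in unary is *NP*-hard, and is *W*[1]-hard in the number $b$ of bins (Jansen et al., 2013). Let the bins have size $S$. By adding unit items and then doubling all numbers, we may assume that the item sizes $\sigma_i$ are at least 2 and sum to $bS$.

For item $i$, take two vertices joined by $b$ internally disjoint paths, each with $2\sigma_i-1$ edges. On the $j$th path, the odd-numbered edges have type $j$ and the even-numbered edges have type $b+1$. Call the resulting graph $\Gamma$.

A perfect matching takes the odd edges of exactly one path for each item, and the even edges of the others. So a packing exists exactly when some perfect matching has $r_j$ edges of each type $j$, where

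$$r_1=\cdots=r_b=S,\qquad r_{b+1}=(b-1)\sum_i(\sigma_i-1).$$

Triple every edge. Put the original vertices in $V_0$, and for an edge of type $j$ put $u'\in V_{2j-1}$ and $v'\in V_{2j}$. Hang $V_0,\ldots,V_{2b+2}$ at the nodes $0,\ldots,2b+2$ of a chain.

Let $\Gamma$ have $m_j$ edges of type $j$. A perfect matching using $r'_j$ of them puts load $2\sum_{h\ge j}r'_h$ on the frame edge $(2j-2,2j-1)$, and load $m_j+2\sum_{h>j}r'_h$ on $(2j-1,2j)$. These loads determine all $r'_j$. Use their values at $r'=r$ as capacities. By Lemma 8, a tiling exists exactly when a packing does. The network has $2b+3$ leaves, and Lemmas 6 and 7 apply. □

**Corollary 13.** *Let $\mathcal C$ be a class of networks closed under subdividing edges, undoing subdivisions, and taking connected subgraphs. If $\mathcal C$ consists of trees with a bounded number of leaves, the undirected problem on $\mathcal C$ has a randomized pseudo-polynomial exact algorithm. Otherwise it is strongly NP-hard.*

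**Proof:** The first case is Theorem 4. If some member has a cycle, Theorem 11 applies. If degrees are unbounded, $\mathcal C$ contains all stars, and the problem includes edge coloring (Holyer, 1981).

In the remaining case, $\mathcal C$ contains trees of bounded degree with arbitrarily many leaves. These have paths through arbitrarily many branch nodes. So $\mathcal C$ contains all subdivisions of combs, and Theorem 12 applies. □

## 5. Bidirected networks

In a bidirected tree, the colors used in one direction can restrict those used in the other. Two branch nodes suffice to make this coupling hard.

**Theorem 14.** MPB($H$) *is polynomial if $H$ is a spider, and is strongly NP-hard otherwise.*

**Proof:** *Spiders.* Choose the branch node as the center, or any node if the spider is a chain. We first recall why loads at most $k$ imply $k$-colorability (Gargano et al., 1997).

The paths passing through the center form a bipartite multigraph between its incoming and outgoing arcs. König's theorem colors them with $k$ colors. Color the other paths in order of their distance from the center. Each conflicts with earlier paths only if they contain its arc nearest the center, so a color is available.

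Now split every leg into an incoming and an outgoing copy. The requests become directed paths in an oriented tree. Their arc–path incidence matrix is a network matrix, and hence is totally unimodular (Schrijver, 2003). Linear programming with arc capacities $\min\{k,c_e\}$ solves the problem.

*Cycles.* By Lemma 6, we may use a ring with clockwise capacities $k$ and counterclockwise capacities zero. Deciding whether all requests can be served is then circular-arc coloring, which is *NP*-complete (Garey et al., 1980).

*Other trees.* By Lemma 6, we may use the double fork. We reduce from the following *NP*-complete problem (Even et al., 1976). We are given an acyclic digraph $D$, terminal pairs $(\sigma_1,\tau_1)$ and $(\sigma_2,\tau_2)$, and positive integers $k_1,k_2$. The question is whether there are $k=k_1+k_2$ arc-disjoint paths, $k_h$ of them from $\sigma_h$ to $\tau_h$.

Number the vertices of $D$ topologically as $1,\ldots,N$. Take the chain $x,1,\ldots,N,y$, attach leaves $a,b$ to $x$, and attach leaves $a',b'$ to $y$. The chain has capacity $k$ in the direction from $x$ to $y$, and capacity $k_1$ in the other. The arcs $(a,x)$, $(x,b)$, $(b',y)$ and $(y,a')$ have capacity $k$, and their reverses have capacity zero. The requests are:

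- one request $(u,v)$ for every arc $(u,v)$ of $D$;
- $k_1$ copies each of $(a,\sigma_1)$, $(\tau_1,a')$ and $(b',b)$;
- $k_2$ copies each of $(x,\sigma_2)$, $(\tau_2,y)$, $(a,b)$ and $(b',a')$.

Suppose there is a tiling with $k$ colors. To fill the four leaf arcs and the arcs $(x,1)$ and $(N,y)$, it must serve all requests in the last two groups. Let $F$ be the set of colors of the copies of $(a,\sigma_1)$. Every color occurs once on each arc of capacity $k$. Following the four leaf arcs in the order listed, we obtain:

- the copies of $(a,b)$ have the colors outside $F$;
- the copies of $(b',b)$ have the colors in $F$;
- the copies of $(b',a')$ have the colors outside $F$;
- the copies of $(\tau_1,a')$ have the colors in $F$.

Consequently, the copies of $(x,\sigma_2)$, and those of $(\tau_2,y)$, have the colors outside $F$.

Each color covers the chain from $x$ to $y$ without a gap. Its requests from $D$ therefore form a $\sigma_1$–$\tau_1$ path if the color is in $F$, and a $\sigma_2$–$\tau_2$ path otherwise. These paths are arc-disjoint, because each request is served at most once.

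Conversely, give $k$ such paths of $D$ distinct colors, let $F$ be the colors of the first $k_1$, and color the last two groups of requests as above. This is a tiling. Lemma 7 completes the proof. □

## 6. Conclusion

We have classified profit maximization with link capacities and $k$ wavelengths for every fixed network shape. In undirected networks, ordinary matching suffices for spiders with at most four leaves. A fifth leg or a second branch node makes the problem equivalent to weighted exact matching, and a cycle makes it strongly *NP*-hard even with unlimited wavelengths. In bidirected networks, the spiders are the only polynomial shapes unless $P=NP$.

We have not determined the smallest shapes for which throughput alone is as hard as exact matching. We also do not know whether the exponent $O(\ell^2)$ in Theorem 4 can be lowered to $O(\ell)$.
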